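# Exact mean–variance optimization in Markov decision processes is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm decides whether the variance of the discounted return of a finite, fully observed Markov decision process can be made at most a given rational number. This holds for every fixed rational discount factor, with two actions, rewards in $\{0,1,2\}$ and a fixed number of states. The problem was previously known to be NP-hard. The proof uses the optimal mean as a tape: an optimal policy must read the digits of this number, and in doing so it writes the later ones. The same construction applies to variance-penalized and variance-constrained planning, to the Markowitz problem and to the Sharpe ratio. It also shows that an optimal first action cannot be computed, and that the minimal variance of a three-state process can be transcendental. Finally, we prove undecidability for episodic processes with integer rewards, by simulating a recurrent ReLU network.

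## 1. Introduction

### 1.1. Summary of results

The variance of the return is one of the oldest measures of risk in sequential decision making. Many reinforcement learning algorithms trade it against the mean [TDM12, PG13], and they usually guarantee convergence to a local optimum only. This raises a basic question: can the global optimum be found when the model is finite and known, and computation time is unlimited?

Let $G$ be the return of a finite Markov decision process (MDP) with rational data. Fix rationals $\lambda,\kappa>0$. Given the MDP and rationals $m,v$, we ask whether some policy satisfies:

- **(P1)** $\operatorname{Var}G\le v$ (minimal variance);
- **(P2)** $\mathbb EG\ge m$ and $\operatorname{Var}G\le v$ (variance constraint);
- **(P3)** $\mathbb EG=m$ and $\operatorname{Var}G\le v$ (Markowitz problem);
- **(P4)** $\mathbb EG-\lambda\operatorname{Var}G\ge v$ (variance penalty);
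- **(P5)** $\mathbb EG\ge\kappa\sqrt{\operatorname{Var}G}$ (Sharpe ratio).

We prove that *all five problems are undecidable, for every fixed rational discount factor in $(0,1)$* (Theorem 1 and Corollary 1). Moreover, *no algorithm returns an optimal first action* for the variance or its penalized version (Corollary 2).

The cause is the term $(\mathbb EG)^2$. When the inverse of the discount factor is an integer, the least mean squared deviation from a *given* rational target can be computed exactly (Proposition 3). The variance is the mean squared deviation from a target that the policy itself determines.

Furthermore, *(P1)–(P4) are undecidable for the total reward of episodic MDPs with integer rewards* (Theorem 2).

These results concern exact optimization. Section 5.3 explains what remains computable.

### 1.2. The discounted construction

At each step an agent chooses whether to pay itself a unit reward. It then survives to the next step with a small probability. To keep its return close to a target
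$$b=\gamma^{p_1}+\gamma^{p_2}+\cdots,$$
where the discount factor $\gamma$ is small, it must pay exactly at the times $p_i$. In this sense it reads the digits of $b$.

A payment at time $p_i$ adds $\gamma^{p_i}$ times the survival probability to the mean. If that probability is $\gamma^{p_{i+1}-p_i}$, the payment writes the next digit $\gamma^{p_{i+1}}$. For the variance, the target and the mean coincide. By controlling the survival rate, a finite automaton can therefore multiply the gaps $p_{i+1}-p_i$ by constants and test their residues. This is enough for universal computation.

The resulting variance is a series that depends on the whole computation, whereas we need a rational threshold known beforehand. We cancel the series with zero-mean noise. Most of each term is cancelled one round in advance, when it is too small to affect the agent's choice. Table 1 summarizes the construction.

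**Table 1. Counter machine / mean–variance correspondence.**

| Counter machine | Discounted MDP |
|---|---|
| step $i$ | round ending at time $p_i$ |
| counters $(c_1,c_2)$ | round length $2^{c_1}3^{c_2}7^k$ |
| increment or decrement | choice of survival rate |
| zero test | round length modulo 6 |
| computation history | digits of the optimal mean |
| accepts / runs forever / rejects | optimum above / equal to / below the threshold |

### 1.3. The episodic construction

Without discounting there are no digits to read. Instead, the agent incurs a random debt, and minimizing the variance forces it to stop when the debt is repaid. The debt thus acts as a known horizon. We arrange that the Bellman recursion over this horizon evaluates a recurrent ReLU network, which runs the machine. Cancellation in advance again gives a rational threshold.

### 1.4. Related work

Sobel [Sob82] computed the variance of the discounted return under a stationary policy and showed that the usual dynamic programming argument fails for it. The closest work to ours is that of Mannor and Tsitsiklis [MT11]. They proved that (P2) is NP-hard over a finite horizon, and gave pseudopolynomial exact and approximate algorithms. For the infinite-horizon discounted problem, we know of no earlier lower bound beyond NP-hardness.

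Other variance criteria are decidable. These include the variability of one-step rewards [FKL89] and the variance of the long-run average [BCFK13]. For episodic MDPs with nonnegative integer rewards, Piribauer, Sankur and Baier [PSB22] showed that (P4) is EXPTIME-hard and lies in NEXPTIME. By Theorem 2, their sign restriction cannot be removed.

Piribauer and Baier [PB24] reduced the Positivity problem for linear recurrences to threshold problems for quantiles, conditional value-at-risk and related criteria. They noted that they knew of no natural undecidable problem for finite MDPs with one reward function and one objective. Variance minimization is such a problem. Undecidability is classical under partial observation [MHC03], where it has been extended to risk measures [LRZK26]. For questions about hitting a prescribed discounted sum, see [BGRRV26].

We use several known ideas. Comparing the variance with a quadratic loss around a fixed target is standard; see [LN00]. The multiplicative encoding of counters is due to Minsky [Min67]; see also [Con72]. In Section 6 we read a ReLU neuron as a choice between two actions, with weights as transition probabilities, as do Gaubert and Vlassopoulos [GV25]. They handle negative weights with a second player. We use a common offset instead, as in Balaji et al. [BKNPS19]. A random initial level of accumulated reward also appears in [PB24].

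### 1.5. Organization of the paper

Sections 2 and 3 collect what we need about MDPs and counter machines. Section 4 contains the discounted construction, and Section 5 draws its consequences. Section 6 treats episodic processes.

## 2. Basics of mean–variance optimization

**Definition 1.** An MDP has a finite set of states, an initial state, and finitely many actions in each state. Each state–action pair has a finitely supported law on pairs (reward, next state). All rewards and probabilities are rational.

A policy chooses actions using the history and private randomness. The return is $G=\sum_{t\ge0}\gamma^tr_t$, where $r_t$ is the reward at time $t$. We write $\bot$ for an absorbing state with zero reward. In the *discounted* case, $0<\gamma<1$. In the *episodic* case, $\gamma=1$ and every policy reaches $\bot$ almost surely. See [Put94] for background. One can make the reward a function of the transition by storing the last reward in the state.

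For rationals $\alpha,\beta$, define
$$J(\pi)=\mathbb E^\pi G^2-\alpha(\mathbb E^\pi G)^2-2\beta\,\mathbb E^\pi G,\qquad J^*=\inf_\pi J(\pi).$$
The variance is the case $\alpha=1$, $\beta=0$.

**Lemma 1.** *Let policies $\pi,\pi'$ have mean returns $m,m'$, and put $b=\alpha m'+\beta$. Then*
$$J(\pi)-J(\pi')=\mathbb E^\pi(G-b)^2-\mathbb E^{\pi'}(G-b)^2-\alpha(m-m')^2 .$$

*Proof.* Both sides equal $\mathbb E^\pi G^2-\mathbb E^{\pi'}G^2-(m-m')\big(\alpha(m+m')+2\beta\big)$. ∎

## 3. Basics of counter machines

A two-counter machine is a finite program acting on $c_1,c_2\in\mathbb N$, whose initial values are the input. Each instruction does one of the following:

- it increments a counter and jumps;
- it tests a counter, jumps to one instruction if the counter is zero, and otherwise decrements it and jumps to another;
- it accepts or rejects.

The *outcome* is $+1$ if the machine accepts, $-1$ if it rejects, and $0$ if it runs forever.

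By Minsky's theorem [Min67, Ch. 14], there is a fixed two-counter machine $\mathcal U$ that reproduces the outcome of any Turing machine from a computable encoding of it. Its sets of accepted and rejected inputs are therefore $\Sigma_1$-complete and *recursively inseparable*: no decidable set contains the first and avoids the second [Rog67].

We use the following normal form.

**Definition 2.** A *multiplier machine* consists of a finite set $Q$, an initial state $q_1\in Q$, and maps
$$f,g:Q\to\tfrac16\mathbb Z\cap[2,\infty),\qquad \delta:Q\times\mathbb Z/6\mathbb Z\to Q,\qquad \omega:Q\to\{-1,0,1\},$$
such that $f(\delta(q,\rho))=g(q)$ for all $q,\rho$. Its run from a positive integer $N_1$ is
$$q_{i+1}=\delta(q_i,N_i\bmod 6),\qquad N_{i+1}=f(q_i)N_i .$$
We consider only runs in which every $N_i$ is an integer.

The condition on $g$ says that each multiplier is known one step in advance.

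**Lemma 2.** *From a two-counter machine one can compute a multiplier machine, and from an input an arbitrarily large $N_1$, with the following property. For every positive summable sequence $(a_i)$, the sign of $\sum_i\omega(q_i)a_i$ is the outcome.*

*Proof.* Encode the counters by $N=2^{c_1}3^{c_2}7^k$, with $k$ arbitrary at the start. An increment of $c_1$ or $c_2$ is a state with multiplier $14$ or $21$.

A test is a state with multiplier $7$. According to whether $2$ (for $c_1$) or $3$ (for $c_2$) divides $N$, it moves to one of two auxiliary states, both with multiplier $7$. The auxiliary state for a zero counter leads to the next instruction. The other leads to the next instruction through a state with multiplier $7/2$ or $7/3$.

The accepting and rejecting states loop with multiplier $7$ and have $\omega=1$ and $\omega=-1$. All other states have $\omega=0$.

Every division is exact. Only tests have two successors, and these have equal multipliers, so $g$ is well defined. Finally, $\omega(q_i)$ is zero until the machine halts, and equals the outcome from then on. ∎

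Throughout, we write
$$f_i=f(q_i),\qquad p_0=0,\qquad p_i=N_1+\dots+N_i .$$
*Round $i$* consists of the times $p_{i-1}+1,\dots,p_i$.

## 4. Counter machine as a discounted mean–variance problem

### 4.1. Normalizing the discount factor

Follow every transition of an MDP by $k-1$ forced steps with zero reward. The new MDP with discount factor $\gamma$ has the same achievable return laws as the old one with discount factor $\gamma^k$. Taking for $k$ a large multiple of $36$, we may assume that
$$\gamma\le 1/100\quad\text{and}\quad\gamma^{1/36}\in\mathbb Q .$$
All the powers of $\gamma$ below are then rational.

### 4.2. Description of the MDP

Fix $\alpha\ne0$ and $\beta$, and let $\varepsilon=\operatorname{sgn}\alpha$. Fix a multiplier machine and a run, with $N_1$ so large that
$$P:=\gamma^{N_1+f_1-1}/|\alpha|\le 1/2 .$$
Put
$$u_i=\varepsilon^{i-1}\gamma^{p_i},\qquad b=\sum_{i\ge1}u_i .$$

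The **states** are the initial state, $\bot$, and the *active* states
$$(q,\rho,\sigma,A,B)\in Q\times\mathbb Z/6\mathbb Z\times\{\pm1\}\times\{0,1\}^2 .$$
We call $A$ and $B$ the *flags*.

The **initial state** has one action. With probability $P$, it gives reward $0$ and leads to $(q_1,1,+1,1,1)$. Otherwise it leads to $\bot$ with a random reward. Let $Z=r_0$ be the reward of this first transition. We choose its law so that
$$\alpha\,\mathbb EZ+\beta=u_1. \tag{1}$$
For instance, $Z$ can take the value $0$ and one integer value.

An **active state** has two actions. Write $f=f(q)$ and $g=g(q)$.

- **Wait.** The reward is $0$. With probability $\gamma^{f-1}$, the next state is $(q,\rho+1,\sigma,A',B')$. Otherwise it is $\bot$. Here $A'$ and $B'$ are obtained by multiplying $A$ and $B$ by independent Bernoulli variables of means $\gamma^{f}$ and $\gamma^{f+fg}$.
- **Pay.** With probability $\gamma^{g-1}$, the reward is $\sigma$ and the next state is $(\delta(q,\rho),1,\varepsilon\sigma,1,1)$. With probability $\nu/2$ each, the reward is $\sigma+1$ or $\sigma-1$ and the next state is $\bot$. With the remaining probability, the reward is $\sigma$ and the next state is $\bot$.

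The **noise level** is
$$\nu=\tfrac14+\varepsilon A\gamma^{f}+\tfrac34B\gamma^{f+fg}+\gamma\,\omega(q). \tag{2}$$
Since $0\le\nu\le3/10$ and $\gamma^{g-1}\le1/100$, these are valid probabilities.

Finally, the **threshold** is the rational number
$$\theta=\mathbb EZ^2+\frac{\beta^2-u_1^2-\tfrac34u_1u_2}{\alpha}. \tag{3}$$
It involves only $N_1$ and $N_2=f_1N_1$.

### 4.3. The optimal policy

Let $\pi^*$ be the policy that, while active, pays at the times $p_1,p_2,\dots$ and waits at all other times.

**Proposition 1.** *The mean return $m^*$ of $\pi^*$ satisfies $\alpha m^*+\beta=b$, and*
$$J(\pi^*)=\theta+\frac{\gamma}{|\alpha|}\sum_{i\ge1}\omega(q_i)\,\gamma^{p_i+p_{i+1}} .$$

*Proof.* By induction, if the process is active at the $j$th time of round $i$, then $(q,\rho,\sigma)=(q_i,\ j\bmod 6,\ \varepsilon^{i-1})$.

Let $I_i$ be the indicator that the process is active at time $p_i$. A transition from an active state into a time of round $i$ keeps the process active with probability $\gamma^{f_i-1}$, whatever the flags. For the transition out of time $p_{i-1}$, this uses $g(q_{i-1})=f_i$. Hence
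$$\mathbb EI_1=P\gamma^{(f_1-1)(N_1-1)}=\gamma^{N_2}/|\alpha|,\qquad \mathbb EI_i=\gamma^{N_{i+1}-N_i}\,\mathbb EI_{i-1}\quad(i\ge2).$$
It follows that
$$\mathbb EI_i=\frac{\gamma^{N_{i+1}}}{|\alpha|}=\frac{u_{i+1}}{\alpha u_i}. \tag{4}$$

Write $G=Z+X+\Xi$, where $X=\sum_iI_iu_i$. The term $\Xi$ is $\pm\gamma^{p_i}$ if the process ends at time $p_i$ with reward $\sigma\pm1$, and is zero otherwise. We have $Z(X+\Xi)=0$, and $\Xi$ is symmetric given $X$. Therefore
$$m^*=\mathbb EZ+\mathbb EX,\qquad \mathbb EG^2=\mathbb EZ^2+\mathbb EX^2+\mathbb E\Xi^2 .$$
By (4), $\alpha\,\mathbb EX=b-u_1$. Together with (1), this gives $\alpha m^*+\beta=b$.

Set $S=\sum_{i\ge1}(u_i^2+u_iu_{i+1})$. Since $I_iI_j=I_i$ for $j\le i$, equation (4) gives
$$\alpha\,\mathbb EX^2=\sum_{i\ge1}u_{i+1}\Big(u_i+2\sum_{j<i}u_j\Big)=b^2-S. \tag{5}$$

The flags equal $1$ at the start of round $i$ and are updated $N_i-1$ times before time $p_i$. Given $I_i=1$, the two flag terms of (2) at time $p_i$ therefore have means
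$$\varepsilon\gamma^{f_iN_i}=\frac{u_{i+1}}{u_i},\qquad \tfrac34\gamma^{(f_i+f_if_{i+1})N_i}=\frac34\,\frac{u_{i+2}}{u_i}.$$
Using (4) again, we get
$$\begin{aligned}
\alpha\,\mathbb E\Xi^2&=\sum_{i\ge1}u_iu_{i+1}\Big(\frac14+\frac{u_{i+1}}{u_i}+\frac34\frac{u_{i+2}}{u_i}+\gamma\omega(q_i)\Big)\\
&=S-u_1^2-\tfrac34u_1u_2+\gamma\sum_{i\ge1}\omega(q_i)u_iu_{i+1}.
\end{aligned}\tag{6}$$

Finally, $\alpha (m^*)^2+2\beta m^*=(b^2-\beta^2)/\alpha$. When we substitute (5) and (6) into $J(\pi^*)$, both $b^2$ and $S$ cancel. Since $u_iu_{i+1}/\alpha=\gamma^{p_i+p_{i+1}}/|\alpha|$, what remains is the stated formula. ∎

For $\alpha>0$ the criterion is concave in the law of $G$, so a best response to the target $b$ need not be a global minimizer. The next proposition shows that $\pi^*$ is one.

**Proposition 2.** *Let $\pi$ be any policy. Let $\tau$ be the first time at which the process is active and $\pi$ takes an action different from that of $\pi^*$, with $\tau=\infty$ if there is none. Then*
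$$J(\pi)\ge J(\pi^*)+\tfrac14\,\mathbb E^\pi\gamma^{2\tau}.$$

*Proof.* Couple the two processes so that they agree before $\tau$. Their returns are equal when $\tau=\infty$.

Condition on $\tau=t$ and on the history up to time $t$. Both processes have collected $\sum_{p_j<t}u_j$. Let $c$ be the mean reward of the action of $\pi^*$ at time $t$. Thus $c=\varepsilon^{i-1}$ if $t=p_i$, and $c=0$ otherwise. In either process,
$$G-b=\gamma^t(r_t-c+e),\qquad e=\sum_{k\ge1}\gamma^kr_{t+k}-\gamma^{-t}\sum_{p_j>t}u_j .$$
Rewards after time $0$ have absolute value at most $2$, so $|e|\le3\gamma/(1-\gamma)\le1/33$.

Under $\pi^*$, the variable $r_t-c$ has mean $0$ and second moment at most $3/10$. Under the other action, its mean is $\pm1$. By the triangle inequality in $L^2$, the conditional expectation of $(G-b)^2$ under $\pi$ exceeds that under $\pi^*$ by at least
$$\gamma^{2t}\Big[\big(1-\tfrac1{33}\big)^2-\big(\sqrt{3/10}+\tfrac1{33}\big)^2\Big]\ge\tfrac12\gamma^{2t}.$$
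The two conditional means of $G$ differ by at most $(1+\tfrac2{33})\gamma^t\le2\gamma^t$.

Let $m$ be the mean return of $\pi$. We have $\Pr(\tau<\infty)\le P$, so the Cauchy–Schwarz inequality gives
$$(m-m^*)^2\le4(\mathbb E\gamma^\tau)^2\le4P\,\mathbb E\gamma^{2\tau}.$$
Since $b=\alpha m^*+\beta$, Lemma 1 yields
$$J(\pi)-J(\pi^*)\ge\big(\tfrac12-4|\alpha|P\big)\,\mathbb E\gamma^{2\tau}.$$
The claim follows from $|\alpha|P\le\gamma^2\le1/16$. ∎

**Theorem 1.** *Fix rationals $\gamma\in(0,1)$, $\alpha\ne0$ and $\beta$. From a two-counter machine and an input, one can compute a $\gamma$-discounted MDP with at most two actions per state, and a rational $\theta$, such that*
$$\operatorname{sgn}(J^*-\theta)\ \text{ is the outcome of the machine.}$$
*The infimum $J^*$ is attained by a deterministic Markov policy. The MDP depends on the input only through the law of its first transition.*

*Proof.* Normalize $\gamma$ as in Section 4.1, and apply the construction to the multiplier machine of Lemma 2. Proposition 2 gives $J^*=J(\pi^*)$. Proposition 1 and Lemma 2 give the sign. The number $N_1$ enters the MDP only through $P$ and $Z$. ∎

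**Remark 1.** Since $\pi^*$ follows a fixed schedule, the theorem holds for every class of policies that contains the deterministic Markov ones. It does not matter whether policies may randomize or observe past rewards.

### 4.4. Example with three states

Let $\gamma\le1/100$ be rational. From the initial state, the process ends with reward $1$ with probability $\gamma$. It becomes active with reward $0$ with probability $\gamma^2$, and otherwise ends with reward $0$. In the single active state, the agent chooses the reward $0$ or $1$, and remains active with probability $\gamma$.

This is our construction with $\alpha=1$, $\beta=0$, $N_1=1$, $f=g=2$, and with $\nu$ replaced by $0$. The proofs of (4), (5) and Proposition 2 use only $0\le\nu\le3/10$. Hence the variance is minimized by paying exactly at the times $1,3,7,15,\dots$. No finite-memory policy is optimal. The minimal variance is
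$$\gamma-S=\gamma-\gamma^{-2}F(\gamma^2),\qquad F(z)=\sum_{i\ge0}\big(z^{2\cdot2^i}+z^{3\cdot2^i}\big).$$

This number is transcendental. Indeed, suppose that a series $F\in\mathbb Q[[z]]$ converges in the unit disc, is not an algebraic function, and is such that $F(z)-F(z^2)$ is a polynomial. Mahler's theorem [Mah29] states that $F(x)$ is then transcendental for every algebraic $x$ with $0<|x|<1$. Here $F(z)-F(z^2)=z^2+z^3$. Consecutive exponents of $F$ have ratio at least $4/3$, so by Hadamard's gap theorem the unit circle is a natural boundary, and $F$ is not algebraic.

## 5. Some applications of the construction

### 5.1. The mean–variance criteria

**Corollary 1.** *For every fixed rational $\gamma\in(0,1)$, problems (P1)–(P5) are undecidable, even for MDPs with at most two actions per state and a fixed number of states. They remain so if the inequality containing the variance is made strict. For (P1) and (P2), the rewards can be taken in $\{0,1,2\}$.*

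*Proof.* Apply Theorem 1 to $\mathcal U$. Some policy has $J\le\theta$ if and only if $\mathcal U$ does not accept. Some policy has $J<\theta$ if and only if $\mathcal U$ rejects. Both properties are undecidable, so it suffices to express them in each of the five forms. We work with the normalized discount factor of Section 4.1.

*(P1), (P2).* Take $\alpha=1$ and $\beta=0$, and let $Z\in\{0,1\}$ have mean $u_1$. Only states with $\sigma=+1$ are reachable, so all rewards lie in $\{0,1,2\}$. Take $v=\theta$ and $m=0$.

*(P3).* Take $\alpha=-1$ and $\beta=0$. Add two states $+$ and $-$. In state $\sigma$, waiting gives reward $0$ and stays, while paying gives reward $\sigma$ and moves to $-\sigma$. At time $0$, with probability $1/2$ the process makes its original first transition. Otherwise it moves to $+$ with reward $0$.

Let $H$ and $Y$ have the conditional laws of the return in these two cases. The constraint $\mathbb EG=0$ means that $\mathbb EY=-\mathbb EH$. Under this constraint,
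$$\operatorname{Var}G=\tfrac12\big(\mathbb EH^2+\mathbb EY^2\big)\ge\tfrac12\big(\mathbb EH^2+(\mathbb EH)^2\big)\ge\tfrac12J^* .$$
If the agent pays at the times $p_i$ in both cases, then $Y=b=-m^*$ surely. The constraint then holds and both inequalities are equalities. Take $m=0$ and $v=\theta/2$.

*(P4).* With $\alpha=1$ and $\beta=1/(2\lambda)$, we have $\mathbb EG-\lambda\operatorname{Var}G=-\lambda J$. Take $v=-\lambda\theta$.

*(P5).* Take $\alpha=1+\kappa^{-2}$ and $\beta=0$, so that $J=\operatorname{Var}G-\kappa^{-2}(\mathbb EG)^2$. Choose $N_1$ so large that $(1-P)\alpha\ge1$. We require
$$\mathbb EZ=u_1/\alpha,\qquad \mathbb EZ^2=\big(u_1^2+\tfrac34u_1u_2\big)/\alpha .$$
These values satisfy $(1-P)\mathbb EZ^2>(\mathbb EZ)^2$. Conditionally on not becoming active, $Z$ must therefore have a prescribed rational mean and a prescribed positive rational variance. A symmetric law on three rational points provides these.

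Now (1) holds, and $\theta=0$ by (3). Rewards after time $0$ are nonnegative, so every policy has $\mathbb EG\ge\mathbb EZ>0$. Thus (P5) is the condition $J\le0$, and its strict form is $J<0$. ∎

### 5.2. Optimal actions cannot be computed

**Corollary 2.** *Fix rationals $\gamma\in(0,1)$, $\alpha>0$ and $\beta$. No algorithm, given a $\gamma$-discounted MDP, always returns an action that some $J$-minimizing policy takes with positive probability at time $0$.*

*Proof.* Given an input of $\mathcal U$, build the MDP of Theorem 1 twice, once with $\omega$ and once with $-\omega$. The two thresholds are equal. Merge the initial states into one state with two actions, one for each copy.

Since $J$ is concave in the law of $G$, a randomized first choice costs at least the corresponding average of the two optima. The minimum is therefore the smaller optimum, and it is attained. If $\mathcal U$ accepts, every optimal policy chooses the second copy. If $\mathcal U$ rejects, every optimal policy chooses the first. The algorithm would thus separate two recursively inseparable sets. ∎

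### 5.3. What remains computable

The value $J^*$ can be approximated to any accuracy. Truncating the return at time $T$ changes $J$ by at most a computable multiple of $\gamma^T$. The achievable pairs of first and second moments of the truncated return form a computable rational polygon, over which $J$ can be minimized.

Together with Theorem 1, this shows that for $\alpha\neq0$, deciding $J^*<\theta$ is $\Sigma_1$-complete and deciding $J^*\le\theta$ is $\Pi_1$-complete. It also shows that a nonzero gap $|J^*-\theta|$ has no positive lower bound computable from the instance.

When $1/\gamma$ is an integer, the hypothesis $\alpha\ne0$ is exactly the boundary of undecidability. The proof uses the usual augmentation of the state by the accumulated reward [BR14], with a saturation argument of the kind used in [PSB22].

**Proposition 3.** *If $\alpha=0$ and $1/\gamma\ge2$ is an integer, then $J^*$ is rational and can be computed exactly.*

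*Proof.* Let $L(s,x)$ be the infimum of $\mathbb E(G-x)^2$ from state $s$. Then $J^*=L(s_0,\beta)-\beta^2$, where $s_0$ is the initial state, and
$$L(s,x)=\min_a\gamma^2\,\mathbb E\,L\big(s',(x-r)/\gamma\big). \tag{7}$$
If $D$ is a common denominator of $\beta$ and the rewards, this recursion keeps $x$ in $D^{-1}\mathbb Z$.

Put $C=\max|r|/(1-\gamma)$. Let $\bar m(s)$ be the largest mean return from $s$. Call an action *greedy* if it attains the maximum in the Bellman equation for $\bar m$. Choose a rational $\Delta>0$ such that every other action falls short by at least $\Delta$.

Suppose that $x>C+C^2/(2\Delta)$. A nongreedy first action costs at least $x^2-2x\bar m(s)+2x\Delta$. A greedy policy costs at most $x^2-2x\bar m(s)+C^2$, which is smaller. Moreover $(x-r)/\gamma\ge x$, so this range of $x$ is invariant. In this range, we claim that
$$L(s,x)=x^2-2x\bar m(s)+K(s),$$
where $K$ is the rational solution of
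$$K(s)=\min_{a\text{ greedy}}\mathbb E\big[r^2+2\gamma r\bar m(s')+\gamma^2K(s')\big].$$
Both sides of the claim satisfy (7) restricted to greedy actions, and they differ by $O(1+|x|)$. Iterating $n$ times bounds the difference by $O(\gamma^n(1+|x|))$, which proves the claim.

Large negative $x$ is treated symmetrically. Finitely many pairs $(s,x)$ remain. On them, (7) is the Bellman equation of a finite rational MDP with discount factor $\gamma^2$, which linear programming solves. ∎

We leave open the case where $\alpha=0$ and $1/\gamma$ is not an integer.

## 6. Counter machine as an episodic mean–variance problem

### 6.1. A recurrent ReLU network with known total activity

Fix a multiplier machine and a run, and put $M=9(12|Q|+1)$. The point of the next lemma is that its bounds on $W$ and $c$ do not depend on $\mu$.

**Lemma 3.** *Let $\mu\in(0,1)$ be the sixth power of a rational. One can compute rational $W\in[-1000,1000]^{M\times M}$, $c\in[\frac12,2]^M$ and $z(1)\in[0,1]^M$ such that the sequence $z(t+1)=\max(Wz(t),0)$ satisfies*
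$$\sum_{t\ge1}\mu^t\langle c,z(t)\rangle=\frac{8\mu}{1-\mu}-\frac12\sum_{i\ge1}\omega(q_i)\mu^{p_i}.$$

*Proof.* Let $t$ be the $j$th time of round $i$. Its *control* is $(q_i,\ j\bmod6)$. Its *mode* is the control together with the bit $e=\mathbf 1[j=N_i]$. Its *registers* are the four numbers in $[0,1]$ given by
$$x_1=64^{\,j-N_i},\qquad x_2=64^{-f_ij},\qquad x_3=\mu^{f_ij-1},\qquad x_4=\mathbf 1[j=1]\,\mu^{N_i-1}.$$
With $f=f(q)$ and $g=g(q)$, they evolve as follows.

| Mode | Next control | Next registers |
|---|---|---|
| $(q,\rho,0)$ | $(q,\rho+1)$ | $(64x_1,\ 64^{-f}x_2,\ \mu^fx_3,\ 0)$ |
| $(q,\rho,1)$ | $(\delta(q,\rho),1)$ | $(64x_2,\ 64^{-g},\ \mu^{g-1},\ x_3)$ |

At all times $e=\max(2x_1-1,0)$. Call $(x_1,\dots,x_4,1-x_1,\dots,1-x_4,e)$ the *record*. In a given mode, each entry of the next record is $\max(\ell,0)$, where $\ell$ is an affine function of one current register. Its slope is at most $128$ and its constant term at most $1$ in absolute value.

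The network has a block of nine neurons for each of the $12|Q|$ modes. It has one extra block, whose next control is $(q_1,1)$ and whose rows of $W$ are zero. The vector $z(t)$ holds the record of time $t$ in the block of the mode of time $t-1$, and is zero elsewhere. For $t=1$ it uses the extra block.

We now show that this sequence obeys a ReLU recursion. In block $k$, let $a_k$ be the sum of the neurons for $x_1$ and $1-x_1$, and let $e_k$ be the neuron for $e$. The following quantities are linear forms in $z(t)$ with coefficients in $\{-1,0,1\}$:

- the constant $1=\sum_ka_k$;
- each register, as the sum of its neurons over all blocks;
- the indicators of the current modes $(q,\rho,1)$ and $(q,\rho,0)$, which are $\sum e_k$ and $\sum(a_k-e_k)$, summed over the blocks with next control $(q,\rho)$.

Give the neuron of block $k$ with affine function $\ell$ the update
$$\max\big(\ell-200\,(1-\mathbf 1[\text{current mode}=k]),\ 0\big).$$
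It has the required value when the current mode is $k$. It vanishes otherwise, since $\ell\le129$. This defines $W$, with entries at most $529$ in absolute value.

In a block with next control $(q,\rho)$, let $c$ equal $1$ on the neuron for $x_4$, $1-\omega(q)/2$ on the neuron for $e$, and $2$ on the other seven. Then, during round $i$,
$$\langle c,z(t)\rangle=8-x_4+\big(1-\omega(q_i)/2\big)e .$$
Summed over round $i$, both $\mu^tx_4$ and $\mu^te$ give $\mu^{p_i}$. The formula follows. ∎

### 6.2. The network as a Bellman recursion

Choose a rational sixth power $\mu$ with $0<\mu\le1/(32000M)$, and put $\zeta=4\mu$. Set $W_{0j}=0$. On the states $0,1,\dots,M$, define two transition kernels by
$$P_a(j\mid i)=\frac{c_j}{4M}+a\,\zeta W_{ij}\qquad(a\in\{0,1\},\ 1\le j\le M),$$
with the remaining mass on state $0$. These numbers are nonnegative, and their sum over $j$ is at most $5/8$.

Let $\phi(0)=0$ and $\phi(j)=z_j(1)$ for $j\ge1$. The largest expected value of $\phi$ after $n$ controlled steps is given by
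$$V_0=\phi,\qquad V_{n+1}(i)=\max_a\sum_jP_a(j\mid i)V_n(j).$$

**Proposition 4.** *We have*
$$\sum_{n\ge0}4^{-n}V_n(0)=\frac{2}{3M(1-\mu)}-\frac1{24M\mu}\sum_{i\ge1}\omega(q_i)\mu^{p_i}.$$

*Proof.* Suppose that $V_n(j)-V_n(0)=\zeta^nz_j(n+1)$ for all $j\ge1$, as is the case for $n=0$. Then
$$V_{n+1}(i)=V_n(0)+\frac{\zeta^n}{4M}\langle c,z(n+1)\rangle+\zeta^{n+1}\max\Big(\sum_jW_{ij}z_j(n+1),\,0\Big).$$
The last term vanishes for $i=0$, so the hypothesis holds for $n+1$. We obtain
$$V_n(0)=\frac1{4M}\sum_{t=1}^n\zeta^{t-1}\langle c,z(t)\rangle .$$
Summing with weights $4^{-n}$ gives $(12M\mu)^{-1}\sum_t\mu^t\langle c,z(t)\rangle$. Now apply Lemma 3. ∎

### 6.3. The episodic MDP

Fix $\alpha\ne0$ and $\beta$, and now put $P=\min\{1/2,\ 1/(8|\alpha|)\}$.

- From the **initial state**, with probability $P$ the process enters a debt state with reward $0$. Otherwise it ends with an integer reward. We choose the first reward $Z$ so that $\mathbb EZ=P/3-\beta/\alpha$.
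- In the **debt state**, with probability $1/2$ the process stays with reward $-1$. Otherwise it moves to state $0$ with reward $0$.
- In a state $i\in\{0,\dots,M\}$, the agent may **continue** with $a\in\{0,1\}$. The reward is $+1$. The process then ends with probability $1/2$, and otherwise moves according to $P_a$.
- The agent may instead **stop**. The process ends with reward $+1$ or $-1$, each with probability $(1-\phi(i))/8$, and otherwise with reward $0$.

Every policy reaches $\bot$ almost surely, and the length of the episode has exponential tails.

**Theorem 2.** *Fix rationals $\alpha\ne0$ and $\beta$. From a two-counter machine and an input, one can compute an episodic MDP with integer rewards and at most three actions per state, and a rational $\theta$, such that $J^*$ is attained and $\operatorname{sgn}(J^*-\theta)$ is the outcome. Consequently, (P1)–(P4) are undecidable for episodic MDPs.*

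*Proof.* Call a policy *regular* if it continues while the accumulated reward is negative and stops when it is zero. We first optimize over regular policies.

Condition on entering the debt state. The debt $D$ has law $\Pr(D=n)=2^{-n-1}$ for $n\ge0$. The number $T$ of continuing steps after which the process would end is independent of $D$, with $\Pr(T=k)=2^{-k}$ for $k\ge1$. The unpaid debt is $R=\max(D-T,0)$. It satisfies $\Pr(R=r)=2^{-r}/6$ for $r\ge1$, so $\mathbb ER=1/3$ and $\mathbb ER^2=1$.

The return is $-R$ plus the stopping noise, which occurs only when $R=0$. Hence every regular policy has unconditional mean $m^*=\mathbb EZ-P/3=-\beta/\alpha$.

Given $D=n$, the agent stops with probability $2^{-n}$, after exactly $n$ controlled steps. It knows $n$ from the history, so the least conditional second moment of the noise is $(1-V_n(0))/4$. The minimum of $J$ over regular policies is thus attained, and equals
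$$\mathbb EZ^2+\frac{\beta^2}\alpha+P\Big(1+\frac18\sum_{n\ge0}4^{-n}\big(1-V_n(0)\big)\Big).$$
By Proposition 4, this is
$$\theta+\frac{P}{192M\mu}\sum_{i\ge1}\omega(q_i)\mu^{p_i},\qquad \theta:=\mathbb EZ^2+\frac{\beta^2}\alpha+P\Big(\frac76-\frac1{12M(1-\mu)}\Big). \tag{8}$$

Now let $\pi$ be any policy, and let $d\le P$ be the probability that it breaks the rule. Let $\pi'$ follow $\pi$ until the first violation, and act regularly from that time on. Condition on the history at a first violation. There are two cases.

- The accumulated reward is $-n<0$ and $\pi$ stops. The second moment of $G$ is then at least $n^2$ under $\pi$, and at most $(n-1)^2+1/4$ under $\pi'$.
- The accumulated reward is $0$ and $\pi$ continues. The second moment is then at least $1$ under $\pi$, and at most $1/4$ under $\pi'$.

In both cases the second moment is larger under $\pi$ by at least $3/4$, and the means differ by at most $\mathbb ET=2$. Since $\alpha m^*+\beta=0$, Lemma 1 gives
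$$J(\pi)-J(\pi')\ge\tfrac34d-4|\alpha|d^2\ge0 .$$
So $J^*$ is given by (8), and Lemma 2 gives the sign of $J^*-\theta$.

For (P1)–(P3), take $\alpha=1$, $\beta=0$, $m=0$ and $v=\theta$, and note that the optimal regular policy has mean $0$. For (P4), take $\alpha=1$, $\beta=1/(2\lambda)$ and $v=-\lambda\theta$. ∎
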